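# Exactness and Best Possible Accuracy of the Subexponential Approximation for Compound Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurate the approximation $\mathbb P(Z_1+\dots+Z_M>b)\approx \mathbb EM\cdot\mathbb P(Z_1>b)$ can be. The $Z_i$'s are i.i.d. real random variables with a heavy right tail, and $M$ is an independent count with finite variance and $\mathbb P(M\ge2)>0$. With no regularity assumption on the tail, we prove that a relative error of order $o(b^{-2})$ forces the ascending ladder height to have tail index $1/2$. It also forces $\mathbb P(Z_1>b)$ to lie between multiples of $b^{-3/2}$ and $b^{-1/2}$. Here $o$ cannot be replaced by $O$. Conversely, when $M$ has an exponential moment, every index in $[1/2,3/2]$ is attained by a subexponential law for which the approximation is an identity for all $b\ge1$. For geometric sums of non-negative subexponential increments, we also find all cases in which the importance sampler of Blanchet and Li has zero variance at every level.

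## 1 Introduction

Let $Z,Z_1,Z_2,\dots$ be i.i.d. real random variables with law $F$ and tail $\bar F$, and put $S_n=Z_1+\dots+Z_n$. Let $M$ be an independent count with mean $\mu$, and write $u(b)=\mathbb P(S_M>b)$. If $F$ is subexponential and $M$ has an exponential moment, then for every fixed $a$,

$$u(b)\sim\mu\bar F(b+a),\qquad b\to\infty. \tag{1}$$

Blanchet and Li (2008) build a strongly efficient importance sampler by substituting the right side of (1), capped at one, for the unknown $u$ in Doob's $h$-transform. In their light-tailed example the same recipe uses Cramér's approximation, which is exactly harmonic. Their heavy-tailed approximation is only shown to be nearly harmonic, and the shift $a$ is introduced to control the defect.

This contrast raises a question. Can (1) be an identity for a heavy-tailed law, and can the sampler have zero variance? More generally, how small can the error

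$$\Delta_a(b)=u(b)-\mu\bar F(b+a),\qquad \Delta=\Delta_0,$$

be?

The answer is a dichotomy. Suppose that $F$ is heavy-tailed, $\mathbb EM^2<\infty$ and $\mathbb P(M\ge2)>0$. Then either

$$\limsup_{b\to\infty}\; b^2\,|\Delta(b)|/\bar F(b)>0, \tag{2}$$

or the first ascending ladder height of $(S_n)$ has a tail asymptotic to $cx^{-1/2}$. In the second case $c_1b^{-3/2}\le\bar F(b)\le c_2b^{-1/2}$. In particular, (2) holds for every heavy-tailed law with $\mathbb E(Z^+)^{3/2}<\infty$.

The exceptional range is sharp. When $M$ has an exponential moment, each index in $[1/2,3/2]$ is attained by a law with no error at all for $b\ge1$. For subexponential $F$ and such $M$ we also treat an arbitrary shift $a$. If in addition $Z\ge0$, only the endpoints $1/2$ and $3/2$ survive.

The error in (1) has been studied extensively under local regularity assumptions. Omey and Willekens (1986) found its leading term for non-negative increments with a regularly varying density. When the tail index is $\alpha<1$, their coefficient contains the factor $2\alpha-1$, so the special role of $1/2$ is already visible there; see also Geluk (1996). Lin (2012) and Watanabe (2020) characterize the expansion with leading term $\mathbb E[M(M-1)]\,\mathbb EZ\cdot F((b,b+1])$ within classes of locally subexponential laws. Barbe and McCormick (2009) give higher-order expansions for smooth tails, and Albrecher, Hipp and Kortschak (2010) use a shift to cancel a term. Such results compute the error within a regular class. They do not exclude a tail, possibly an irregular one, for which all the terms cancel.

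Results valid for all heavy tails go back to Rudin (1973), Foss and Korshunov (2007) and Denisov, Foss and Korshunov (2008). They identify $\liminf u/\bar F$, and so concern the first order only. In a different direction, Carlen, Jauslin, Lieb and Loss (2021) show that integrable solutions of $f\ge f*f$ with mass $1/2$ have an infinite first moment. A square-root singularity drives their result as it does ours, but their hypothesis is a sign condition on the whole space. We know of no earlier lower bound like (2) for general heavy tails.

Our method is to write the error as a product of the Wiener–Hopf symbols of two random walks and to remove the two descending factors. What remains is a product of two ascending factors, whose order of vanishing at the origin can only be zero, one or two. Heavy tails exclude order zero, and positivity excludes order two. When $a=0$ the two factors are comparable, so each vanishes like a square root.

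Section 2 gives the factorization, and Section 3 proves a dichotomy for a general pair of walks. Section 4 applies it to compound sums and contains the main result. Section 5 constructs the exact laws and returns to the sampler.

## 2 Factorization of the error

For a finite signed measure $B$ we write $\bar B(x)=B((x,\infty))$. The unit mass at $x$ is $\delta_x$, with $\delta=\delta_0$, and $\mathcal L(X)$ is the law of $X$. The letters $c$ and $C$ denote positive finite constants that may change from line to line.

**Definition 1** *The law $F$ is heavy-tailed if $\mathbb Ee^{\lambda Z}=\infty$ for all $\lambda>0$. It is long-tailed if $\bar F>0$ and $\bar F(x+1)\sim\bar F(x)$. It is subexponential if $\bar F>0$ and $\mathbb P(Z_1^++Z_2^+>x)\sim2\bar F(x)$.*

We use the following facts from Foss, Korshunov and Zachary (2013, Chapters 2 and 3).

- A long-tailed law satisfies $e^{\lambda x}\bar F(x)\to\infty$ for all $\lambda>0$, and $\liminf\mathbb P(S_n>x)/\bar F(x)\ge n$. If its tail is integrable, the integrated tail is again long-tailed.
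- A subexponential law is long-tailed and satisfies $\mathbb P(S_n>x)\sim n\bar F(x)$. For each $\varepsilon>0$ it obeys Kesten's bound $\mathbb P(S_n>x)\le C_\varepsilon(1+\varepsilon)^n\bar F(x)$ for $x\ge0$.
- A long-tailed law with $\bar F(x)=O(\bar F(2x))$ is subexponential.

The next assumption is in force throughout.

**Assumption 1** *$\mathbb EM^2<\infty$ and $\mathbb P(M\ge2)>0$.*

Let $(I,J)$ be independent of the $Z_k$'s, with

$$\mathbb P(I=i,J=j)=\mathbb P(M=i+j+1)/\mu,\qquad i,j\ge0.$$

Then $\mathbb P(I=1)>0$ and $\mathbb EI=\mathbb EJ=\nu$, where $\nu=\mathbb E[M(M-1)]/(2\mu)$.

**Lemma 1** *Given $a\in\mathbb R$, put $\tau=-a/(2\nu)$ and*

$$F_1=\mathcal L(Z-\tau),\qquad F_2=\mathcal L(a+S_I+\tau J),\qquad R=(\delta-F_1)*(\delta-F_2).$$

*Then, for $x\ge0$,*

$$\mu\bar R(x)=\Delta_a(x+\tau-a)-\mathbb P(a+\tau M>x+\tau). \tag{3}$$

*In particular, $\mu\bar R=\Delta$ on $[0,\infty)$ when $a=0$. If $m=\mathbb EZ$ exists in $[-\infty,\infty]$, the means of $F_1$ and $F_2$ are $m-\tau$ and $\nu(m-\tau)$.*

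**Proof.** We have $F^{*n}-\delta_{n\tau}=(F-\delta_\tau)*\sum_{i+j=n-1}F^{*i}*\delta_{j\tau}$. Average over the law of $M$, convolve with $\delta_a$, and subtract $\mu(F-\delta_\tau)$. This gives

$$\mathcal L(a+S_M)-\mathcal L(a+\tau M)-\mu(F-\delta_\tau)=\mu(F-\delta_\tau)*(F_2-\delta)=\mu\,\delta_\tau*R.$$

Evaluating on $(x+\tau,\infty)$ yields (3). The mean of $F_2$ is $a+\nu m+\nu\tau=\nu(m-\tau)$. ■

Now let $F_1,F_2$ be any two laws that charge $(0,\infty)$, and define $R$ as above. For the random walk $(S_n^{(j)})$ with step law $F_j$, let $H_j$ be the law of the first strict ascending ladder height. Let $G_j$ be the law of the absolute value of the first weak descending ladder height. The law $H_j$ is defective exactly when the walk drifts to $-\infty$, and $G_j$ is defective exactly when it drifts to $+\infty$.

Writing $\check G_j$ for the reflection of $G_j$, the Wiener–Hopf and Spitzer–Baxter identities (Feller (1971), Chapters XII and XVIII) state that

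$$\delta-F_j=(\delta-H_j)*(\delta-\check G_j), \tag{4}$$

$$h_j(s):=1-\int e^{-sx}H_j(dx)=\exp\Big(-\sum_{n\ge1}\frac1n\,\mathbb E\big[e^{-sS_n^{(j)}};\,S_n^{(j)}>0\big]\Big),\quad s>0. \tag{5}$$

By (4), $G_j\ne\delta$. The renewal measure $U_j=\sum_{n\ge0}G_j^{*n}$ therefore satisfies $U_j([x,x+1])\le U_j([0,1])<\infty$. For non-increasing $g\ge0$ it follows that

$$\int g(x+y)\,U_j(dy)\le C\Big(g(x)+\int_x^\infty g(y)\,dy\Big). \tag{6}$$

The next lemma removes the descending factors.

**Lemma 2** *Let $A=(\delta-H_1)*(\delta-H_2)$. For $x\ge0$,*

$$\bar F_j(x)=\bar H_j(x)-\int\bar H_j(x+y)\,G_j(dy),\qquad \bar H_j(x)=\int\bar F_j(x+y)\,U_j(dy), \tag{7}$$

$$|\bar A(x)|\le\iint|\bar R(x+y+z)|\,U_1(dy)\,U_2(dz). \tag{8}$$

**Proof.** Put $\mathsf G_jq(x)=\int q(x+y)G_j(dy)$. The tail of $B*(\delta-\check G_j)$ is $(1-\mathsf G_j)\bar B$. Hence (4) gives the first identity in (7), and also $\bar R=(1-\mathsf G_1)(1-\mathsf G_2)\bar A$.

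If $q$ is bounded and vanishes at $+\infty$, then $\mathsf G_j^nq\to0$ pointwise, because $G_j^{*n}([0,K])\to0$ for each $K$. Telescoping gives $q=\sum_{n\ge0}\mathsf G_j^n(1-\mathsf G_j)q$. One application of this formula proves the second identity in (7), and two applications prove (8). ■

## 3 A dichotomy for two random walks

We now show that the tail of $R$ can be very small in only one way.

**Theorem 1** *Let $F_1$ and $F_2$ be heavy-tailed, and put $\bar F_*=\min(\bar F_1,\bar F_2)$. Suppose that either*

*a) $\bar R(x)=o(x^{-2}\bar F_*(x))$, or*

*b) both walks drift to $+\infty$ and $\bar R(x)=o(x^{-1}\bar F_*(x))$.*

*Then $h_1(s)h_2(s)\sim\kappa s$ as $s\downarrow0$, for some $\kappa\in(0,\infty)$.*

**Proof.** Put $\bar H_*=\min(\bar H_1,\bar H_2)$. We first claim that there is a bounded function $\varepsilon(x)\downarrow0$ such that

$$|\bar A(x)|\le\varepsilon(x)\,\bar H_*(x)/x,\qquad x\ge1. \tag{9}$$

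Under a), the integrand in (8) is at most $o(1)\,\bar F_1(x+y)(x+z)^{-2}$, uniformly in $y$ and $z$. Integrating with (7) and (6) gives $o(1)\,\bar H_1(x)/x$. Under b), use the bound $o(1)\,\bar F_1(x+y)/x$ and the finiteness of $U_2$. Exchanging the two walks proves (9). We also have $|\bar A|\le4$ everywhere.

*Step 1: at least one $H_j$ is proper.* Suppose that both total masses $\theta_j=H_j((0,\infty))$ are less than one. We use a truncated exponential weight, a device familiar from the work on lower limits cited in the introduction. For $\lambda,t>0$ let $\ell(x)=e^{\lambda\min(x,t)}$ and

$$e_j=\int(\ell-1)\,dH_j=\int_0^t\lambda e^{\lambda x}\bar H_j(x)\,dx.$$

Since $\bar H_1\ge\bar F_1$ and $F_1$ is heavy-tailed, for each $\lambda$ we can choose $t$ so that $e_1=1-\theta_1$. The inequality $\ell(x+y)\le\ell(x)\ell(y)$ then gives

$$\int(\ell-1)\,dA\le(\theta_1+e_1)(\theta_2+e_2)-\theta_1\theta_2-e_1-e_2=-(1-\theta_1)(1-\theta_2).$$

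On the other hand, by (9), for every $K\ge1$,

$$\Big|\int(\ell-1)\,dA\Big|=\Big|\int_0^t\lambda e^{\lambda x}\bar A(x)\,dx\Big|\le4(e^{\lambda K}-1)+\varepsilon(K).$$

Letting $\lambda\to0$ and then $K\to\infty$ gives a contradiction.

*Step 2: the limit exists.* By Step 1, $A$ has total mass zero. With $h=\sqrt{h_1h_2}$, we therefore have

$$h(s)^2=-s\int_0^\infty e^{-sx}\bar A(x)\,dx. \tag{10}$$

The formula $h_j(s)=1-\theta_j+s\int_0^\infty e^{-sx}\bar H_j(x)\,dx$ shows that $h_j(s)/s$ is non-increasing, and that

$$\bar H_*(1/s)\le s\int_0^{1/s}\bar H_*(x)\,dx\le e\,h(s). \tag{11}$$

Since $|\bar A(x)|\le C/x$, equation (10) gives $h(s)^2\le Cs\log(1/s)$ for $s\le1/2$. Substituting this in (11) and (9), we obtain $|\bar A(x)|\le Cx^{-3/2}\sqrt{\log x}$ for $x\ge2$. Thus $\bar A$ is integrable, and

$$h(s)^2/s\to\kappa:=-\int_0^\infty\bar A(x)\,dx\ge0.$$

*Step 3: the limit is positive.* Suppose that $\kappa=0$. Then (10) becomes

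$$h(s)^2=s\int_0^\infty(1-e^{-sx})\bar A(x)\,dx. \tag{12}$$

Let $N(s)=\int_0^sh(r)\,dr/r$, which is finite by Step 2. Since $h(r)/r$ is non-increasing, $N(s)\ge h(s)\ge h(1)s$ for $s\le1$. Split the integral in (12) at $1$ and $1/s$, and use $1-e^{-sx}\le\min(sx,1)$ together with (9) and (11). For $s\le1$ this gives

$$h(s)^2\le s\Big(4s+Cs\int_1^{1/s}\bar H_*(x)\,dx+C\int_{1/s}^\infty\frac{h(1/x)}x\,dx\Big)\le CsN(s).$$

As $N'(s)=h(s)/s$, we get $(\sqrt N)'\le Cs^{-1/2}$. Hence $h(s)\le N(s)\le Cs$.

Each ratio $h_j(s)/s$ is at least $h_j(1)>0$ for $s\le1$, so both ratios are bounded. Thus both $H_j$ are proper with finite mean, and $B_j(dx)=\bar H_j(x)\,dx$ is a finite positive measure on $[0,\infty)$ with Laplace transform $h_j(s)/s$. By (9), $x\bar A(x)$ is integrable.

Dividing (12) by $s^2$ now shows that $B_1*B_2$ has density $y\mapsto\int_y^\infty\bar A(x)\,dx$. Consequently, for $t\ge1$,

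$$B_2([0,\infty))\,\bar B_1(t)\le\overline{B_1*B_2}(t)=\int_t^\infty(x-t)\bar A(x)\,dx\le\varepsilon(t)\,\bar B_1(t).$$

This is impossible for large $t$, since $\bar B_1(t)>0$. ■

The simplest case can be solved completely.

**Example 1 (Two integer summands)** Let $M=2$, $a=0$, and let $Z$ be integer-valued with $\mathbb P(Z>0)>0$. Then $F_2=(\delta+F)/2$ and $H_2=H_1$. By Lemmas 1 and 2, $\Delta$ vanishes on $[1,\infty)$ exactly when $\bar A$ does. This says that $H_1$ has generating function $1-\sqrt{1-\theta z}$ for some $\theta\in(0,1]$. If $F$ is heavy-tailed, then $\theta=1$, which is the Sibuya law of index $1/2$.

One solution is $\mathbb P(Z=k)=1/(4k^2-1)$ for $k\neq0$, a lazy version of which appears in Spitzer (1976). Its characteristic function $\hat F(t)=1-\frac\pi2|\sin(t/2)|$ satisfies $(1-\hat F(t))^2=\frac{\pi^2}8(1-\cos t)$. Therefore

$$\mathbb P(Z_1+Z_2>n)=2\,\mathbb P(Z>n)=\frac1{2n+1},\qquad n=1,2,\dots$$

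## 4 Error bounds for heavy-tailed increments

We can now prove the main result. It does not require subexponentiality.

**Theorem 2** *Let $F$ be heavy-tailed, and let $M$ satisfy Assumption 1.*

*i) If $\Delta(b)=o(b^{-2}\bar F(b))$, then the first strict ascending ladder height of $(S_n)$ has a proper law $H$ with $\bar H(x)\sim cx^{-1/2}$. Moreover, there are $c_1,c_2>0$ such that*

$$c_1b^{-3/2}\le\bar F(b)\le c_2b^{-1/2},\qquad b\ge1.$$

*ii) If $Z\ge0$ and $\Delta(b)=o(b^{-1}\bar F(b))$, then $\bar F(b)\sim cb^{-1/2}$.*

**Proof.** Take $a=0$ in Lemma 1, so that $F_1=F$, $H_1=H$ and $F_2=\mathcal L(S_I)$. Since $\bar F_2\ge\mathbb P(I=1)\bar F$, Theorem 1 applies in both cases, and $h_1h_2\sim\kappa s$.

We compare the two factors by a standard argument for harmonic renewal sequences. Write

$$1-\mathbb Ez^I=(1-z)\psi(z),\qquad\psi(z)=\sum_{n\ge0}\mathbb P(I>n)z^n.$$

The coefficients of $\psi$ sum to $\nu\in(0,\infty)$. Because $\mathbb P(I=1)>0$, the function $\psi$ has no zero in the closed unit disc. By the Wiener–Lévy theorem, $\log\psi(z)=\sum_{k\ge0}d_kz^k$ with $\sum|d_k|<\infty$.

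The $n$th position of the second walk has the law of $S_{I_1+\dots+I_n}$, where the $I_l$'s are independent copies of $I$. Expanding $-\log(1-\mathbb Ez^I)$ gives

$$\sum_{n\ge1}\frac1n\,\mathbb P(I_1+\dots+I_n=k)=\frac1k-d_k,\qquad k\ge1.$$

Thus, by (5),

$$\log\frac{h_2(s)}{h_1(s)}=\sum_{k\ge1}d_k\,\mathbb E[e^{-sS_k};S_k>0],$$

which has a finite limit as $s\downarrow0$. It follows that $h_1(s)\sim c\sqrt s$. So $H$ is proper, and Karamata's Tauberian theorem for monotone densities (Feller (1971), XIII.5) gives $\bar H(x)\sim cx^{-1/2}$.

i) The upper bound follows from $\bar F\le\bar H$. Since $G_1\neq\delta$, there is $y_0>0$ with $p:=1-G_1([0,y_0))>0$. By (7), $\bar F(x)\ge p\,(\bar H(x)-\bar H(x+y_0))$. Hence

$$b\bar F(b)\ge\int_b^{2b}\bar F(x)\,dx\ge p\Big(\int_b^{b+y_0}\bar H(x)\,dx-\int_{2b}^{2b+y_0}\bar H(x)\,dx\Big)\sim p\,y_0\,c\,(1-2^{-1/2})\,b^{-1/2}.$$

ii) Here $G_1=\mathbb P(Z=0)\,\delta$, so (7) reads $\bar F=\mathbb P(Z>0)\,\bar H$. ■

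For centred increments with finite variance, the same positivity gives an explicit constant. The case of equality shows that $o$ cannot be replaced by $O$ in Theorem 2 i).

**Proposition 1** *Let $F$ be long-tailed with mean zero and variance $\sigma^2<\infty$. Then*

$$\limsup_{b\to\infty}\frac{b^2|\Delta(b)|}{\bar F(b)}\ge3\sigma^2\,\mathbb E[M(M-1)].$$

*Equality holds when $M=2$, $Z$ is symmetric, and $\bar F(x)=(x\log x)^{-2}$ for large $x$.*

**Proof.** Suppose that $|\Delta(b)|\le Kb^{-2}\bar F(b)$ for large $b$. Take $a=0$ in Lemma 1. Then $F_1$ and $F_2$ are centred, with variances $\sigma^2$ and $\nu\sigma^2$.

Let $\Gamma_j$ be the positive measure with density $\int(z-x)^+F_j(dz)$ for $x>0$ and $\int(x-z)^+F_j(dz)$ for $x<0$. Its mass is half the variance of $F_j$, and $\Gamma_j''=F_j-\delta$ in the sense of distributions. So $\Gamma=\Gamma_1*\Gamma_2$ has fourth derivative $R$, and

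$$\mu\bar\Gamma(t)=\int_t^\infty\frac{(x-t)^3}6\,\Delta(x)\,dx,\qquad t>0.$$

Indeed, the integral converges absolutely, and the two sides have the same fourth derivative and vanish at infinity. For large $t$, therefore,

$$\mu\bar\Gamma(t)\le\frac K6\int_t^\infty(x-t)\bar F(x)\,dx=\frac K6\,\bar\Gamma_1(t).$$

On the other hand, for $r,t>0$,

$$\bar\Gamma(t)\ge\Gamma_2([-r,r])\,\bar\Gamma_1(t+r)+\Gamma_1([-r,r])\,\bar\Gamma_2(t+r).$$

The function $\bar\Gamma_1$ is long-tailed. Fatou's lemma gives $\liminf\bar F_2/\bar F\ge\nu$, and hence $\liminf\bar\Gamma_2/\bar\Gamma_1\ge\nu$. Letting $t\to\infty$ and then $r\to\infty$, we obtain $\liminf\bar\Gamma/\bar\Gamma_1\ge\nu\sigma^2$. Thus $K\ge6\mu\nu\sigma^2$, which is the stated bound.

In the example, $u(b)=2\,\mathbb E[\bar F(b-Z);Z\le b/2]+\bar F(b/2)^2$. Therefore

$$\Delta(b)=2\,\mathbb E[\bar F(b-Z)-\bar F(b);\,|Z|\le b/2]+O(\bar F(b)^2).$$

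The remainder is $o(b^{-2}\bar F(b))$, and $\bar F''(b-z)/\bar F''(b)$ is bounded for $|z|\le b/2$ and large $b$. Taylor's formula, symmetry and dominated convergence give $\Delta(b)\sim\sigma^2\bar F''(b)\sim6\sigma^2b^{-2}\bar F(b)$. ■

We next allow a shift. The assumptions are now stronger, and for general real-valued increments the lower bound on $\bar F$ is obtained only along a sequence.

**Theorem 3** *Let $F$ be subexponential, and let $M$ satisfy Assumption 1 and have an exponential moment. Suppose that $\Delta_a(b)=o(b^{-2}\bar F(b))$ for some $a\in\mathbb R$.*

*i) Then $\bar F(b)=O(b^{-1/2})$ and $\limsup b^{3/2}\bar F(b)>0$.*

*ii) If $Z\ge0$, then $\bar F(b)\sim cb^{-1/2}$ or $\bar F(b)\sim cb^{-3/2}$. The second case requires $a=-2\nu\,\mathbb EZ$.*

**Proof.** Use the laws of Lemma 1. Clearly $\bar F_1\sim\bar F$. For fixed $i$ and $j$ we have $\mathbb P(a+S_i+\tau j>x)/\bar F(x)\to i$. Also,

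$$S_i+\tau j\le\sum_{k\le i+j}\max(Z_k,|\tau|),$$

and $I+J$ has an exponential moment. Kesten's bound and dominated convergence give $\bar F_2\sim\nu\bar F$. The last term in (3) decays exponentially, so Theorem 1 applies and

$$h_1(s)h_2(s)\sim\kappa s. \tag{13}$$

If $m=\mathbb EZ$ exists, then $m\ge\tau$. Otherwise both walks would drift to $-\infty$, and $h_1h_2$ would not tend to zero. So whenever $m$ exists, both $H_j$ are proper, by Lemma 1.

i) By (11) and (13), $\bar F(x)\le C\bar H_*(x)=O(x^{-1/2})$. Suppose that $\bar F(x)=o(x^{-3/2})$. Then $m$ exists, and (6) and (7) give $\bar H_j(x)=o(x^{-1/2})$. Hence $h_j(s)=o(\sqrt s)$ for both $j$, which contradicts (13).

ii) If $m>\tau$, both $U_j$ are finite. Then (7) and dominated convergence give $\bar H_j\sim U_j([0,\infty))\bar F_j$.

If $m=\tau$, both step laws are centred and bounded below. Each $G_j$ is then proper, is carried by some interval $[0,K]$, and has a mean $m_j>0$. Integrating the first identity in (7) gives

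$$m_j\bar H_j(x+K)\le\int_x^\infty\bar F_j(y)\,dy\le m_j\bar H_j(x).$$

The middle term is long-tailed, so $\bar H_j(x)\sim m_j^{-1}\int_x^\infty\bar F_j(y)\,dy$.

In either case $\bar H_2\sim C\bar H_1$. The two means cannot be finite, by (13), so $h_2\sim Ch_1$. As before, $\bar H_1(x)\sim cx^{-1/2}$. When $m>\tau$, this gives $\bar F(x)\sim cx^{-1/2}$. When $m=\tau$, that is, when $a=-2\nu m$, the monotone density theorem gives $\bar F(x)\sim cx^{-3/2}$. ■

Thus, for non-negative increments and the shifts $a\ge0$ used in simulation, only the index $1/2$ can be exceptional.

## 5 Exact laws and zero-variance sampling

We first show that the whole range in Theorem 2 i) is attained. The construction multiplies two ladder factors with decreasing coefficients, an idea used by Vigon (2002) for Lévy processes. We then perturb the product to fit the law of $M$.

**Theorem 4** *Let $M$ satisfy Assumption 1 and have an exponential moment. For every $\alpha\in[1/2,3/2]$ there is a subexponential law on the integers such that $\bar F(b)\asymp b^{-\alpha}$ and*

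$$\mathbb P(S_M>b)=\mu\,\mathbb P(Z>b)\qquad\text{for all }b\ge1.$$

*For $\alpha=1/2$ the law can be taken on the non-negative integers.*

**Proof.** Write $\sqrt{1-z}=1-\sum_{k\ge1}\eta_kz^k$. Then $\sum\eta_k=1$, $\eta_k\asymp k^{-3/2}$ and $\eta_k-\eta_{k+1}=3\eta_k/(2k+2)$.

For $\alpha>1/2$, let $g_k=k^{-1-\gamma}/\zeta(1+\gamma)$ for $k\ge1$. Here $\gamma=\alpha-1/2$ if $\alpha<3/2$, and $\gamma=2$ if $\alpha=3/2$. For $\alpha=1/2$, let all $g_k$ be zero. On the unit circle define

$$q(z)=\sqrt{1-z}\,\Big(1-\sum_{j\ge1}g_jz^{-j}\Big)=\sum_{k\in\mathbb Z}q_kz^k.$$

We have $q_0>0$. For $\alpha>1/2$ and $k\ge1$,

$$-q_k=\sum_{j\ge1}g_j(\eta_k-\eta_{k+j})\asymp k^{-3/2}\sum_{j\ge1}g_j\min(j/k,1)\asymp k^{-1-\alpha},$$

$$-q_{-k}=\sum_{j\ge1}\eta_j(g_k-g_{k+j})\asymp k^{-1-\gamma}\sum_{j\ge1}\eta_j\min(j/k,1)\asymp k^{-3/2-\gamma}.$$

For $\alpha=1/2$ we simply have $-q_k=\eta_k$ and $q_{-k}=0$.

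Put $\omega_k=|q_k|$. If $i+j=k\ge0$, one of $i,j$ is at least $k/2$, and symmetrically for $k<0$. The estimates above therefore give $\omega*\omega\le K\omega$ for some constant $K$. So the $k$th coefficient of $q^n$ is at most $K^{n-1}\omega_k$ in absolute value.

The function

$$\Phi(x)=\mathbb E(1-x)^M-1+\mu x=\mu\nu x^2+O(x^3) \tag{14}$$

is analytic near zero. Inverting $x\mapsto x\sqrt{\Phi(x)/x^2}$, we obtain a convergent real power series $X(\xi)$ with $X(0)=0$, $X'(0)>0$ and $\Phi(X(\xi))=\xi^2$. For small $\varepsilon>0$, set

$$f(z)=1-X(\varepsilon q(z))=\sum_kf_kz^k.$$

Then $f(1)=1$ and $f_0=1-O(\varepsilon)$. Uniformly in $k\ne0$, we have $f_k=X'(0)\,\varepsilon\,\omega_k(1+O(\varepsilon))$. For small $\varepsilon$, therefore, $(f_k)$ is a probability law $F$ with $f_k\asymp k^{-1-\alpha}$ for $k\ge1$. It is long-tailed and $\bar F(b)\asymp b^{-\alpha}$, so it is subexponential.

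Finally,

$$\mathbb Ez^{S_M}-1+\mu(1-f(z))=\Phi(1-f(z))=\varepsilon^2(1-z)\Big(1-\sum_{j\ge1}g_jz^{-j}\Big)^2.$$

The right side contains no power $z^k$ with $k\ge2$. Thus $\mathbb P(S_M=k)=\mu f_k$ for all $k\ge2$. ■

The second alternative in Theorem 3 ii) also occurs.

**Example 2 (Index 3/2 on the half line)** Let $M=2$, and let $Z\ge0$ have generating function $f(z)=z+\frac23(1-z)^{3/2}$. Then $\mathbb EZ=1$ and $\bar F(b)\sim cb^{-3/2}$. Since $f(z)^2-2zf(z)=\frac49(1-z)^3-z^2$, we have

$$\mathbb P(Z_1+Z_2>b)=2\,\mathbb P(Z>b-1),\qquad b\ge3.$$

The shift is $a=-1=-2\nu\,\mathbb EZ$, as the theorem requires.

We return to the sampler of Blanchet and Li (2008). Let $Z\ge0$ have unbounded support, and let $\mathbb P(M\ge k)=\rho^k$ with $0<\rho<1$. Their constants $\mu_k=\mathbb E(M-k\mid M\ge k)$ then all equal $\mu=\rho/(1-\rho)$. (The series displayed beside this definition in their Section 4 is larger by one. We use the conditional expectation, which is the constant in (1).)

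For a shift $a\ge0$, put

$$v(y)=\min(\mu\bar F(y+a),1),\qquad w(y)=\mathbb E\,v(y-Z).$$

Starting from $Y_0=b$, the sampler draws $Z_{k+1}$ from the law $v(Y_k-z)F(dz)/w(Y_k)$ and sets $Y_{k+1}=Y_k-Z_{k+1}$. It stops at $T=\min\{k:Y_k<0\}$. This time is finite, because each step is stochastically at least as large as $Z$. The output

$$L(b)=\rho^T\prod_{k<T}\frac{w(Y_k)}{v(Y_{k+1})}$$

is an unbiased estimator of $u(b)$.

**Theorem 5** *Let $Z\ge0$ be subexponential, and let $M$ be geometric as above.*

*i) The estimator $L(b)$ has zero variance for every $b\ge0$ if and only if $\rho\ge1/2$, $a>0$, and*

$$\mu F=\mathcal L(a+S_M)+(\mu-1)W \tag{15}$$

*for some probability law $W$ on $[0,a]$.*

*ii) For every such $\rho$, $a$ and $W$, exactly one law $F$ on $[0,\infty)$ solves (15). It is subexponential and, with $m_W$ denoting the mean of $W$,*

$$\bar F(b)\sim\frac1\mu\sqrt{\frac{a+(\mu-1)m_W}{\pi b}}.$$

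**Proof.** i) Note that $u(y)=1$ for $y<0$. If (15) holds, then $v=u$ on $\mathbb R$. The renewal equation $u(y)=\rho\,\mathbb Eu(y-Z)$ gives $\rho w=v$ on $[0,\infty)$. The product defining $L(b)$ then telescopes to $u(b)$.

Conversely, suppose that the variance vanishes for every $b\ge0$. The conditional mean of $L(b)$ given $Z_1=z$ is $\rho\,w(b)\,u(b-z)/v(b-z)$. So $v(b-z)/u(b-z)$ is constant for $F$-almost every $z$. Taking $z>b+a$ identifies the constant as $\min(\mu,1)$.

By Fubini's theorem, right continuity and the unbounded support of $F$, we have $v=\min(\mu,1)\,u$ on $\mathbb R$. Since $v\sim u$ at infinity, $\mu\ge1$ and $v=u$. For $y\ge0$ we have $u(y)\le\rho<1$, and so $\mu\bar F(y+a)=u(y)$. Letting $y\uparrow0$ in $v(y)=1$ gives $\mu F([a,\infty))\ge1$. Hence $\mu F-\mathcal L(a+S_M)$ is a non-negative measure on $[0,a]$ with mass $\mu-1$, which is (15).

It remains to exclude $a=0$. With $x(s)=1-\mathbb Ee^{-sZ}$ and $\Phi$ as in (14), the Laplace transform of (15) is

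$$e^{-as}\Phi(x(s))=(1-e^{-as})(1-\mu x(s))+(\mu-1)\int(1-e^{-sy})\,W(dy). \tag{16}$$

If $a=0$, the right side vanishes. Since $\Phi>0$ on $(0,1]$, this would force $Z=0$.

ii) Equation (15) is the classical equation for the total weight of a branching process; see Harris (1963). With probability $1/\mu$, an individual has weight $a$ and a number of children distributed as $M$. Otherwise it has no children and a weight drawn from $W$. The offspring law is non-degenerate with mean one, so the process dies out, and its total weight solves (15).

For uniqueness, iterate (15) $n$ times. Any solution is then the law of the weight of the generations before the $n$th, plus independent copies of itself attached to generation $n$. That generation is empty with probability tending to one.

For geometric $M$ we have $\nu=\mu$, so (14) and (16) give $\mu^2x(s)^2\sim(a+(\mu-1)m_W)\,s$ as $s\downarrow0$. The Tauberian theorem yields the stated tail. It is regularly varying, and hence subexponential. ■

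**Example 3 (A heavy-tailed sampler with zero variance)** Take $\rho=1/2$ and $a=1$. Equation (15) says that $Z$ and $1+S_M$ have the same law, and its solution has generating function $1-\sqrt{1-z}$. For these increments $\bar F(b)\sim(\pi b)^{-1/2}$, and a single replication of the sampler returns $\mathbb P(S_M>b)$ exactly, at every level $b\ge0$.
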